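# A Sharp Mixing Threshold for Seasonal FIEGARCH Processes with Negative Memory Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seasonal FIEGARCH processes are ergodic whenever $d<1/2$. We study how far ergodicity can be strengthened when $d$ is negative and not an integer. We assume a regular innovation density with all moments, a moving average polynomial that does not vanish at 1, and a volatility filter that is stable in a moment sense. The answer depends on the critical moment order $\kappa$ of that filter. If $\kappa>2/(1-2d)$, the returns are absolutely regular, and for $\kappa\ge1$ their mixing coefficients are $n^{d-1/2+1/\min(\kappa,2)+o(1)}$. If $\kappa<2/(1-2d)$, the strong mixing coefficients equal $1/4$, the largest possible value, at every lag. Both cases occur for every such $d$ and every period, with Gaussian mixtures as innovations. We also give a non-mixing example with Gaussian innovations.

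## Introduction

The FIEGARCH model of Bollerslev and Mikkelsen (1996) adds a fractional filter to the EGARCH model of Nelson (1991). Lopes and Prass (2013) developed its seasonal version, SFIEGARCH. They proved strict stationarity and ergodicity for every $d<1/2$ (their Theorem 2.1) and paid particular attention to negative $d$. Much of nonparametric inference requires more than ergodicity, namely strong mixing or absolute regularity with a rate. For $d>0$ a classical argument rules this out (Remark 2.1). For $d<0$ the coefficients are summable, and one might expect mixing to hold.

Neighbouring results do not decide the question. EGARCH(1,1) processes are geometrically absolutely regular under mild conditions (Carrasco and Chen, 2002). Fryzlewicz and Subba Rao (2011) obtain polynomial rates for ARCH($\infty$) processes. Linear processes mix when their coefficients decay fast enough, the innovations have a smooth density and the transfer function has no zero on the closed unit disk (Gorodetskii, 1977; Pham and Tran, 1985). The standard counterexamples use discrete innovations (Andrews, 1984) or a spectral density with a zero of fractional order (Helson and Sarason, 1967). Neither feature is present in the log-squared returns considered here. We know of no earlier determination of the mixing properties of FIEGARCH returns with non-integer $d<0$, even without seasonality.

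We show that there is a phase transition. After $n$ steps, the past leaves a trace of size $n^{d-1/2}$ in the log-volatility. The recursion that recovers volatility from returns occasionally amplifies small errors. If $\kappa<2$ is its critical moment order, then $n$ observations reveal a trace as small as about $n^{-1/\kappa}$. Theorem 2.1 proves that the comparison of these two sizes decides mixing, under Assumption (A) and for a stable filter. It also gives the exponent of the absolute regularity coefficients when $\kappa\ge1$. The critical case $\kappa=2/(1-2d)$ and unstable filters are not treated. Corollary 3.1 shows that there is no negative non-integer $d$ for which ergodicity can be upgraded to strong mixing in general.

Several ingredients have known origins. The volatility filter and its linearization were studied for short-memory models by Straumann and Mikosch (2006), Sorokin (2011) and Wintenberger (2013). The index $\kappa$ is an analogue of the exponent of Kesten (1973). Lemma 1.1 adapts the finite-volume arguments of Simon (1980) and Aizenman et al. (2001). Distinguishing a sequence from its translate is the problem of Shepp (1965), and the estimator we use is a sieve maximum likelihood estimator, as in Wong and Shen (1995).

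Section 1 introduces the model, its volatility filter and the index $\kappa$. Section 2 establishes the threshold and the rates. Section 3 constructs the examples, and Section 4 concludes. The proofs are collected in Appendix A.

## 1 SFIEGARCH Process and Its Volatility Filter

In this section we describe how an error in the initial conditions propagates through the volatility recursion.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $N$, and "w.h.p." means with probability tending to one as $N\to\infty$. The letter $p$ denotes a moment order, and $\bar p:=\min(p,1)$. We write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$ for random variables and $|x|_p=(\sum_t|x_t|^p)^{1/p}$ for sequences. Both are subadditive when raised to the power $\bar p$.

**Definition 1.1.** Let $\{Z_t\}_{t\in\mathbb Z}$ be i.i.d. with mean zero and variance one, and let $g(z)=\theta z+\gamma(|z|-\mathbb E|Z_0|)$. An SFIEGARCH process with period $s\ge1$ and parameter $d<1/2$ is given by
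$$X_t=\sigma_tZ_t,\qquad h_t:=\ln\sigma_t^2=\omega+\sum_{k\ge1}K_k\,g(Z_{t-k}),\qquad K(z):=\sum_{k\ge1}K_kz^k=z\,\frac{\alpha(z)}{\beta(z)}(1-z^s)^{-d}.$$
Here $\alpha$ and $\beta$ are real polynomials with $\alpha(0)=\beta(0)=1$, and $\beta$ has no zero in the closed unit disk.

Thus $K_1=1$, and $K_k=\lambda_{d,k-1}$ in the notation of Lopes and Prass (2013). Put $\mathcal F_t=\sigma(Z_u:u\le t)$ and $\mathcal X_t=\sigma(X_u:u\le t)$. Except where we say otherwise, the following is in force.

**Assumption (A).** The parameter $d$ is negative and not an integer, $\alpha(1)\ne0$ and $(\theta,\gamma)\ne(0,0)$. The variable $Z_0$ has all moments and a bounded density $f$. On $\mathbb R\setminus\{0\}$, the density is positive and continuously differentiable, with $|zf'(z)/f(z)|\le C(1+|z|)^C$.

Generalized error distributions and finite mixtures of centered Gaussian laws satisfy the conditions on $Z_0$.

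The coefficients of $\alpha/\beta$ decay exponentially. By Stirling's formula, for each $m\ge0$ the $k$-th coefficient of $(1-z^s)^mK(z)$ is therefore $O(k^{d-1-m})$. Moreover, $\sum_{j=1}^{s}K_{sk+j}\sim k^{d-1}\alpha(1)/(\beta(1)\Gamma(d))$ (Lopes and Prass, 2013, Theorem 1.1). Hence the contribution of the past,
$$r_t:=\sum_{j\ge0}K_{t+j}\,g(Z_{-j}),\qquad t\ge1,$$
satisfies, by Lindeberg's theorem,
$$\|r_t\|_2\asymp t^{d-1/2}\quad\text{and}\quad r_t/\|r_t\|_2\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),\qquad t\to\infty.\tag{1.1}$$

Given $X_1,\dots,X_N$ and a guess $\rho\in\mathbb R^N$ for $r$, the *volatility filter* and its likelihood are
$$h_t(\rho)=\omega+\rho_t+\sum_{0<i<t}K_{t-i}\,g(Z_i(\rho)),\qquad Z_t(\rho)=X_te^{-h_t(\rho)/2},\qquad q_\rho=\prod_{t=1}^Nf(Z_t(\rho))\,e^{-h_t(\rho)/2}.$$
The choice $\rho=0$ is the recursion used in practice. The choice $\rho=r$ returns $h_t$ and $Z_t$, and $q_r$ is the density of the sample given $\mathcal F_0$.

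Put $W_t=(\theta Z_t+\gamma|Z_t|)/2$, $v=\rho-r$ and $\delta_t=h_t(\rho)-h_t$. For deterministic $\rho$, the error $\delta_t$ is $\mathcal F_{t-1}$-measurable, and
$$\delta_t=v_t+\sum_{0<i<t}K_{t-i}\,2W_i\,(e^{-\delta_i/2}-1).\tag{1.2}$$
The linearization of (1.2) has impulse responses
$$G_{i,t}=K_{t-i}-\sum_{i<u<t}K_{t-u}W_uG_{i,u}\quad(i<t),\qquad G_k:=G_{0,k}.\tag{1.3}$$
Each $G_{i,t}$ is a polynomial in $W_{i+1},\dots,W_{t-1}$ and has the law of $G_{t-i}$. Let $\psi(x)=2(e^{-x/2}-1)+x$, so that $|\psi(x)|\le x^2$ for $|x|\le1$. Solving the linear part of (1.2) gives
$$\delta_t=v_t+\sum_{0<i<t}G_{i,t}W_i\,\big(\psi(\delta_i)-v_i\big).\tag{1.4}$$

**Definition 1.2.** Let
$$\mathcal S=\Big\{p>\tfrac1{1-d}:\ \sum_{k\ge1}\|G_k\|_p^{\bar p}<\infty\Big\}.$$
The filter is *stable* if $\mathcal S\neq\emptyset$. In that case $\kappa:=\sup\mathcal S\in(\frac1{1-d},\infty]$ is its *critical moment order*.

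**Remark 1.1.** For the EGARCH(1,1) model, which lies outside Assumption (A), one has $G_k=\prod_{0<i<k}(\beta_1-W_i)$. The analogue of $\kappa$ is then the positive root of $\mathbb E|\beta_1-W_0|^\kappa=1$, when there is one.

Lemma 1.1 shows that the moments of $G_k$ pass from summable to unbounded at $\kappa$, with no intermediate range. This is what makes the threshold in Section 2 sharp. Proposition 1.1 locates $\kappa$ in terms of the parameters.

**Lemma 1.1.** *If the filter is stable and $p>\kappa$, then $\sup_k\mathbb E|G_k|^p=\infty$.*

**Proposition 1.1.**

**i)** *If $p>1/(1-d)$ and $\|W_0\|_p^{\bar p}\sum_k|K_k|^{\bar p}<1$, then $p\in\mathcal S$. In particular, $2\in\mathcal S$ when $|\theta|+|\gamma|$ is small enough.*

*Suppose in addition that $\gamma=0$ and $Z_0$ is symmetric.*

**ii)** *If $1<p\le2$ and $\mathbb E|W_0|^p\sum_k|K_k|^p<1$, then $p\in\mathcal S$. For $p=2$ the condition reads $\mathrm{Var}(\ln\sigma_t^2)<4$.*

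**iii)** *If $\mathbb E|W_0|^p>2$, or if $p\ge1$ and $\mathbb E|W_0|^p>1$, then $\mathcal S\subset(0,p)$.*

The next lemma says that a short list of guesses always contains a good one. As a consequence, the past returns determine the past innovations.

**Lemma 1.2.** *Suppose the filter is stable and let $\varepsilon>0$. For large $N$ there is a deterministic set $\mathcal N_N\subset\mathbb R^N$, with at most $\exp(N^\varepsilon)$ elements, such that w.h.p. some $\rho\in\mathcal N_N$ satisfies $q_\rho\ge q_r/3$ and $|Z_t(\rho)|\le2|Z_t|$ for all $t\le N$.*

**Corollary 1.1.** *If the filter is stable, then $\mathcal X_t=\mathcal F_t$ up to null sets, for all $t\in\mathbb Z$.*

## 2 Mixing Properties

With $A$ ranging over $\mathcal X_0$ and $B$ over $\sigma(X_t:t\ge n)$, the strong mixing and absolute regularity coefficients are
$$\alpha_X(n)=\sup_{A,B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad\beta_X(n)=\mathbb E\sup_B|\mathbb P(B\mid\mathcal X_0)-\mathbb P(B)|.$$
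One always has $\alpha_X(n)\le1/4$ and $2\alpha_X(n)\le\beta_X(n)\le1$. Also, $\beta_X(n)$ is the total variation distance between the joint law of past and future and the product of their laws. We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

**Remark 2.1.** Suppose $0<d<1/2$, keeping the rest of Assumption (A). Consider the sums of $\ln X_t^2$ over two blocks of length $N$ separated by a fixed gap. They are asymptotically jointly Gaussian with correlation $2^{2d}-1$ (Davydov, 1970). Hence the returns are not strongly mixing. This classical argument is the reason for restricting attention to $d<0$.

The variables $X_te^{-r_t/2}$, $t\ge1$, depend only on $Z_1,Z_2,\dots$, so the past acts on the future by rescaling it. For a deterministic sequence $v$, let $Q_n^v$ be the law of $\{X_te^{(v_t-r_t)/2}\}_{t\ge n}$, and put
$$\varphi_n(v)=\|Q_n^v-Q_n^0\|.$$
Lemma 2.1 reduces absolute regularity to the behavior of $\varphi_n$, and Proposition 2.1 bounds $\varphi_n$ from above.

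**Lemma 2.1.** *For every positive integer $k$, $\varphi_n(kv)\le k\varphi_n(v)$. If the filter is stable and $r'$ is an independent copy of $r$, then*
$$\tfrac12\,\mathbb E\varphi_n(r-r')\le\beta_X(n)\le\mathbb E\varphi_n(r-r').$$

**Proposition 2.1.** *If $p\in\mathcal S$ and $p\le2$, then $\varphi_n(v)\le C\big(\sum_{t\ge n}|v_t|^p\big)^{\bar p/p}$ for all $n$ and $v$.*

For the lower bounds, fix $p>\kappa$ and put
$$D(x)=\sum_{t=1}^N\min(|x_t|,1)^p.$$
Lemma 2.2 shows that errors of the filter are penalized by the likelihood through their $p$-th powers. When $p<2$, this is much stronger than the usual quadratic penalty. Proposition 2.2 turns it into an estimator of $r$.

**Lemma 2.2.** *Suppose the filter is stable and $p>\kappa$. For large $N$, every $\rho\in\mathbb R^N$ and every $x\ge(\ln N)^3$,*
$$\mathbb P\big(D(\delta)\ge x,\ q_\rho\ge q_r/3\mid\mathcal F_0\big)\le\exp(-cx/\ln N).$$

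**Proposition 2.2.** *Suppose the filter is stable, $\kappa<p<2$ and $\varepsilon>0$. Let $\mathcal M\supset\mathcal N_N$ be a deterministic set with at most $2\exp(N^\varepsilon)$ elements. Maximize $q_\rho$ over the $\rho\in\mathcal M$ with $\max_t|Z_t(\rho)|\le N^\varepsilon$. Then w.h.p., uniformly in $\mathcal M$, a maximizer exists and every maximizer $\hat r$ satisfies $D(\hat r-r)\le N^{6\varepsilon}$.*

We can now state the main result.

**Theorem 2.1.** *Let $\{X_t\}_{t\in\mathbb Z}$ be an SFIEGARCH process that satisfies Assumption (A) and has a stable filter. Put*
$$\varrho=\frac12-d-\frac1{\min(\kappa,2)}.$$

**i)** *If $\kappa<2/(1-2d)$, then $\alpha_X(n)=1/4$ and $\beta_X(n)=1$ for every $n\ge1$.*

**ii)** *If $\kappa>2/(1-2d)$, then $\varrho>0$, the process is absolutely regular, and*
$$n^{-\varrho-o(1)}\le\beta_X(n)\le n^{-\min(\kappa,1)\varrho+o(1)}.$$
*In particular, $\beta_X(n)=n^{-\varrho+o(1)}$ if $\kappa\ge1$.*

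**iii)** *If $2\in\mathcal S$, which holds when $\kappa>2$, then $\beta_X(n)\asymp n^{d}$.*

**Remark 2.2.** For $-1/2\le d<0$ the threshold $2/(1-2d)$ is at least one, so ii) gives the exact exponent throughout the mixing phase. The two bounds differ only if $\kappa<1$, which in this phase forces $d<-1/2$.

## 3 Examples

Here we show that both phases are reached whatever the linear part of the model is.

**Corollary 3.1.** *Fix a non-integer $d<0$, a period $s$ and polynomials $\alpha,\beta$ as in Definition 1.1, with $\alpha(1)\ne0$. Let $\kappa_0\in(\frac1{1-d},2)$ and $\gamma=0$. One can choose $\theta$, and a mixture of two centered Gaussian laws for $Z_0$, so that the filter is stable and $\kappa$ is as close to $\kappa_0$ as desired. The returns then have all moments. In particular, some of these processes are absolutely regular, while others have $\alpha_X(n)=1/4$ for all $n$.*

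Since $d$ is arbitrary, the coefficients in the non-mixing examples can decay faster than any prescribed power. For $d$ near zero, Gaussian innovations suffice.

**Example 3.1.** Let $Z_0\sim\mathcal N(0,1)$, $\alpha=\beta=1$, $\gamma=0$ and $d=-0.05$, with any period $s$. The threshold is $2/1.1>1.81$. The nonzero coefficients are $K_1=1$ and $K_{sk+1}$, with $|K_{sk+1}|\le0.05/k$. Recall that $\mathbb E|Z_0|^p=2^{p/2}\Gamma(\frac{p+1}2)/\sqrt\pi$.

- If $\theta=1.9$, then $\mathrm{Var}(\ln\sigma_t^2)<3.7$. Proposition 1.1 ii) and Theorem 2.1 iii) give $\beta_X(n)\asymp n^{-0.05}$.
- If $\theta=2.1$, then $\mathbb E|W_0|^{1.5}<0.93$, $\sum_k|K_k|^{1.5}<1.03$ and $\mathbb E|W_0|^{1.8}>1.01$. Proposition 1.1 gives $1.5\le\kappa\le1.8$. Hence $\alpha_X(n)=1/4$ for every $n$.

**Remark 3.1.** The failure of mixing is not caused by a zero or a pole in the spectrum of $\{\ln X_t^2\}$. Let $\sigma_g^2=\mathrm{Var}(g(Z_0))$ and $C_1=\mathrm{Cov}(g(Z_0),\ln Z_0^2)$. The spectral density (Lopes and Prass, 2013, Theorem 3.1) can be written as
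$$\frac1{2\pi}\Big(\big|\sigma_gK(e^{-\mathrm i\lambda})+C_1/\sigma_g\big|^2+\mathrm{Var}(\ln Z_0^2)-C_1^2/\sigma_g^2\Big).$$
Under Assumption (A) it is continuous. It is also strictly positive, because $g(Z_0)$ is not an affine function of $\ln Z_0^2$.

## 4 Conclusions

We examined how far the ergodicity of SFIEGARCH returns can be strengthened for negative non-integer $d$. Under Assumption (A) and for a stable filter, the returns are absolutely regular when $\kappa>2/(1-2d)$, and have the largest possible mixing coefficients when $\kappa<2/(1-2d)$. The best rate is $n^d$, and it is attained when the news coefficients are small. Thus mixing is governed by the nonlinear recursion that recovers the volatility, as well as by the decay of the coefficients.

Three questions remain open: the critical case $\kappa=2/(1-2d)$, the exact exponent when $\kappa<1$, and the behavior of unstable filters.

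## Appendix A: Proofs

We first record some facts on rescaling the innovations. Let $\ell(z,y)=\ln\big(e^{-y/2}f(ze^{-y/2})/f(z)\big)$, so that
$$\ln(q_\rho/q_r)=\sum_{t\le N}\ell(Z_t,\delta_t).$$
For $|y|\le1$,
$$|\ell(z,y)|\le C(1+|z|)^C|y|,\qquad\mathbb E\,\ell(Z_0,y)^2\le Cy^2,\qquad|\mathbb E\,\ell(Z_0,y)|\le Cy^2.\tag{A.1}$$
The first two bounds follow from Assumption (A). For the third, use $-\mathbb E\ell=\mathbb E(e^\ell-1-\ell)\le\frac12\mathbb E[\ell^2(1+e^\ell)]$ and $\mathbb E[\ell(Z_0,y)^2e^{\ell(Z_0,y)}]=\mathbb E\,\ell(Z_0,-y)^2$.

The Hellinger affinity $A(y)=\mathbb E\,e^{\ell(Z_0,y)/2}$ is continuous, is smaller than one for $y\ne0$, and tends to zero as $|y|\to\infty$. Hence
$$\sup_{|y|\ge\eta}A(y)<1\qquad\text{for every }\eta>0.\tag{A.2}$$

### Proof of Lemma 1.1:

Iterating (1.3) expresses $G_n$ as a sum over paths $0=t_0<\dots<t_l=n$, with weights $\prod_{j=1}^lK_{t_j-t_{j-1}}\prod_{j=1}^{l-1}(-W_{t_j})$. For $1\le m\le n$, each path has exactly one step $(i,j)$ with $i<m\le j$. Therefore
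$$G_n=\sum_{0\le i<m\le j\le n}U_i\,K_{j-i}\,V_j,$$
where $U_0=V_n=1$, $U_i=-G_{0,i}W_i$ for $i>0$, and $V_j=-W_jG_{j,n}$ for $j<n$. The factors $U_i$ and $V_j$ are independent.

For a moment order $u>1/(1-d)$, put
$$w=\|W_0\|_u^{\bar u},\qquad c_0=1,\qquad c_k=w\|G_k\|_u^{\bar u},\qquad T_l=\sum_{k\ge l}|K_k|^{\bar u}.$$
Subadditivity gives $c_n\le w\sum_{i<m\le j\le n}c_i|K_{j-i}|^{\bar u}c_{n-j}$. Summing over $m\le n\le N$, we obtain
$$\sum_{n=0}^Nc_n\le\sum_{n<m}c_n+\epsilon_m\sum_{n=0}^Nc_n,\qquad\epsilon_m:=w\sum_{i=0}^{m-1}c_iT_{m-i}.$$
Consequently,
$$\epsilon_m<1\ \text{ for some }m\quad\Longrightarrow\quad u\in\mathcal S.\tag{A.3}$$

Now suppose that $p>\kappa$ and $\sup_k\|G_k\|_p<\infty$. For every $u>\kappa$ we have $T_l=O(l^{1-\min(\kappa,1)(1-d)})$, and the exponent is negative. So $\{T_l\}\in\ell^b$ for some $b\in(1,\infty)$ that does not depend on $u$. Let $b'$ be the conjugate exponent.

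Take $u'\in\mathcal S$ and $u\in(\kappa,p)$, and write $1/u=\vartheta/u'+(1-\vartheta)/p$. Hölder's inequality gives $\|G_k\|_u\le C\|G_k\|_{u'}^\vartheta$. If $u'$ and $u$ are close enough to $\kappa$, then $\vartheta b'\ge1$. Since $\min(u,1)\ge\min(u',1)$, it follows that $\{c_k\}\in\ell^{b'}$.

The convolution of a sequence in $\ell^b$ with one in $\ell^{b'}$ tends to zero, so $\epsilon_m\to0$. By (A.3), $u\in\mathcal S$, which contradicts $u>\kappa$. ∎

### Proof of Proposition 1.1:

(i) This is (A.3) with $m=1$.

(ii) For $1\le p\le2$ one has $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$. Each $W_u$ is symmetric and independent of $\mathcal F_{u-1}$. Adding the terms of (1.3) one at a time therefore gives
$$\mathbb E|G_n|^p\le|K_n|^p+\mathbb E|W_0|^p\sum_{0<u<n}|K_{n-u}|^p\,\mathbb E|G_u|^p.$$
Choose $b$ with $p-1<b<p(1-d)-1$, and consider the submultiplicative weights $w_k=(1+\varepsilon k)^b$. For small $\varepsilon$, dominated convergence gives $\mathbb E|W_0|^p\sum_kw_k|K_k|^p<1$. Hence $\sum_kw_k\mathbb E|G_k|^p<\infty$. Since $\sum_kw_k^{-1/(p-1)}<\infty$, Hölder's inequality gives $\sum_k\|G_k\|_p<\infty$.

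(iii) By (1.3), $G_{n+1}=U-W_nG_n$, where $(U,G_n)$ is independent of $W_n$. The average of $|U+x|^p$ and $|U-x|^p$ is at least $|x|^p/2$, and at least $|x|^p$ if $p\ge1$. So $\mathbb E|G_n|^p$ grows geometrically, and no moment order $u\ge p$ belongs to $\mathcal S$. ∎

### Proof of Lemma 1.2:

Fix $p\in\mathcal S$, and put $a=2/\bar p$ and $b=2a+3$. We first construct $\mathcal N_N$ so that w.h.p. it contains a point $\rho$ with $\max_t|\rho_t-r_t|\le N^{-b}$.

Choose an integer $m>2(b+2)/\varepsilon$, and let $\Delta$ be the forward difference with step $s$. The bound on the coefficients of $(1-z^s)^mK(z)$ gives $\|\Delta^mr_t\|_2\le Ct^{-m}$. By Chebyshev's inequality, w.h.p. $|r_t|\le N$ and $|\Delta^mr_t|\le Nt^{-m}$ for all $t\le N$.

Cover $\{1,\dots,N\}$ by consecutive blocks of the form $[T,T+TN^{-\varepsilon/2}]$. There are $O(N^{\varepsilon/2}\ln N)$ of them. In each block and each residue class modulo $s$, replace $r$ by the polynomial that interpolates its first $m$ values, or all its values if there are fewer. By Newton's formula, the error is at most
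$$(TN^{-\varepsilon/2})^m\,NT^{-m}\le N^{-b-1}.$$
Rounding the interpolated values to multiples of $N^{-b-m}$ adds an error $O(N^{-b-1})$. Let $\mathcal N_N$ be the set of all vectors obtained in this way from rounded values in $[-N,N]$. Its cardinality is $\exp(O(N^{\varepsilon/2}\ln^2N))$.

Next, let $\Xi=1+\sum_{0<i<t\le N}|G_{i,t}W_i|$. Since $p\in\mathcal S$, we have $\|\Xi\|_p^{\bar p}\le CN$, so $\Xi\le N^a$ w.h.p. For the point $\rho$ just found, (1.4) and induction on $t$ give
$$|\delta_t|\le N^a\big(N^{-b}+4N^{2a-2b}\big)\le2N^{a-b}.$$
In particular, $|Z_t(\rho)|\le2|Z_t|$. By (A.1), $|\ln(q_\rho/q_r)|\le CN^{-3}\sum_{t\le N}(1+|Z_t|)^C$, which tends to zero in probability. ∎

### Proof of Corollary 1.1:

Take $\varepsilon=1/4$ in Lemma 1.2. Let $\bar q$ be the unconditional density of $(X_1,\dots,X_N)$, and let $\tilde q$ be the average of $q_\rho$ over $\mathcal N_N$. We evaluate both at the sample. As $\tilde q$ is a probability density, $\mathbb E(\tilde q/\bar q)\le1$. Hence, w.h.p.,
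$$\bar q\ge\tilde q/N\ge q_r\exp(-N^{1/4})/(3N).$$

Let $a_t$ be the Hellinger affinity between the conditional law of $X_t$ given $\mathcal F_{t-1}$ and its conditional law given $X_1,\dots,X_{t-1}$. The variable $(\bar q/q_r)^{1/2}/\prod_{t\le N}a_t$ has mean one, so it is at most $N$ w.h.p. It follows that, w.h.p.,
$$\sum_{t\le N}(1-a_t)\le-\sum_{t\le N}\ln a_t\le N^{1/2}.$$
Thus $\min_{t\le N}\mathbb E(1-a_t)\to0$.

By stationarity, the conditional law of $X_1$ given $\mathcal F_0$ is then a limit in probability, in Hellinger distance, of $\mathcal X_0$-measurable laws. This law determines $\sigma_1$, so $\sigma_1$ is $\mathcal X_0$-measurable. Consequently $Z_t=X_t/\sigma_t$ is $\mathcal X_t$-measurable for every $t$. ∎

### Proof of Lemma 2.1:

Coordinatewise rescaling is a bijection, so $\|Q_n^v-Q_n^u\|=\varphi_n(v-u)$. The first claim follows from the triangle inequality.

By Corollary 1.1, the conditional law of $\{X_t\}_{t\ge n}$ given $\mathcal X_0$ is $Q_n^r$. Its unconditional law is the mixture $\bar Q=\mathbb EQ_n^{r'}$. Thus $\beta_X(n)=\mathbb E\|Q_n^r-\bar Q\|$. The upper bound follows from convexity, and the lower bound from $\|Q_n^r-Q_n^{r'}\|\le\|Q_n^r-\bar Q\|+\|Q_n^{r'}-\bar Q\|$. ∎

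### Proof of Proposition 2.1:

Condition on $Z_1,\dots,Z_{n-1}$ and move the time origin to $n-1$. By convexity, it suffices to bound the distance between the laws with densities $q_r$ and $q_{r+v}$. The bound must be uniform in $N$ and in the value of $r$, now held fixed. We work under the first law, so (1.4) applies.

For a random sequence $x$, put $[x]=(\mathbb E|x|_p^p)^{1/p}$ and $(\mathcal Gx)_t=\sum_{0<i<t}G_{i,t}W_ix_i$. Suppose each $x_i$ is $\mathcal F_{i-1}$-measurable. Then $x_i$, $W_i$ and $G_{i,t}$ are independent, so
$$\|(\mathcal Gx)_t\|_p^{\bar p}\le\sum_{0<i<t}\big(\|G_{t-i}\|_p\|W_0\|_p\big)^{\bar p}\,\|x_i\|_p^{\bar p}.$$
Since $p\in\mathcal S$, Young's inequality in $\ell^{p/\bar p}$ gives $[\mathcal Gx]\le C[x]$.

Fix $\eta\in(0,1)$. Let $\tau$ be the first $t\le N$ with $\sum_{i\le t}|\delta_i|^p>\eta^p$, and let $\tau=\infty$ if there is none. Put $\delta_t^*=\delta_t\mathbb I\{t\le\tau\}$. By (1.2), $[\delta^*]<\infty$. The variable $\psi(\delta_i)\mathbb I\{i<\tau\}$ is $\mathcal F_{i-1}$-measurable and is bounded in modulus by $\eta|\delta_i^*|$. Hence (1.4) gives
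$$[\delta^*]^{\bar p}\le C|v|_p^{\bar p}+C\eta^{\bar p}[\delta^*]^{\bar p}.$$
For $\eta$ small enough, we conclude that $[\delta^*]\le C|v|_p$.

The distance to be bounded is
$$\mathbb E(1-q_{r+v}/q_r)^+\le\mathbb P(\tau\le N)+\mathbb E\Big|\sum_{t<\tau,\,t\le N}\ell(Z_t,\delta_t)\Big|.$$
Since $p\le2$, the sum $S=\sum_{t<\tau,\,t\le N}\delta_t^2$ satisfies $S^{1/2}\le\min(|\delta^*|_p,1)$. By (A.1), the sum of the $\ell(Z_t,\delta_t)$ is a martingale with predictable variation at most $CS$, plus a drift of modulus at most $CS$.

Every square integrable martingale $M$ starting from zero satisfies $\mathbb E|M_N|\le C\,\mathbb E\langle M\rangle_N^{1/2}$ (Burkholder, 1973). Also, $|\delta^*|_p>\eta$ on $\{\tau\le N\}$. The distance is therefore at most
$$C\,\mathbb E\min(|\delta^*|_p,1)\le C[\delta^*]^{\bar p}\le C|v|_p^{\bar p}.\qquad∎$$

### Proof of Lemma 2.2:

*Step 1: amplification over one block.* Let $\tilde W_0$ be an independent copy of $W_0$. Regard $G_m$ as a polynomial $G_m(W_1,\dots,W_{m-1})$. For $\eta\in(0,1)$, define
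$$\Theta=\tfrac12|W_0-\tilde W_0|\ \inf\big\{|G_m(\vartheta_1W_1,\dots,\vartheta_{m-1}W_{m-1})|:\ |\ln\vartheta_i|\le\eta/2\big\}.$$
As $\eta\downarrow0$, $\Theta$ increases to $\frac12|W_0-\tilde W_0||G_m|$. By Lemma 1.1 and monotone convergence, we can fix $m$, $\eta$ and $M\ge1$ such that
$$\mathbb E\min(\Theta,M)^p\ge2^{p+2}.$$

Call a time $u$ a *hit* if $|\delta_u|\ge\eta$. Let $t\le N-m$, condition on $\mathcal F_{t-1}$, and suppose that $t$ is not a hit. Let $\tilde\delta$ solve (1.2) with $W_t$ replaced by an independent copy $\tilde W_t$. By the mean value theorem, for $u>t$,
$$\delta_u-\tilde\delta_u=2K_{u-t}(W_t-\tilde W_t)(e^{-\delta_t/2}-1)-\sum_{t<i<u}K_{u-i}\,\vartheta_iW_i\,(\delta_i-\tilde\delta_i),$$
where $-2\ln\vartheta_i$ lies between $\delta_i$ and $\tilde\delta_i$. This is recursion (1.3) with $W_i$ replaced by $\vartheta_iW_i$. Moreover, $2|e^{-\delta_t/2}-1|\ge|\delta_t|/2$.

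Let $\Theta_t$ be the version of $\Theta$ built from $\tilde W_t,W_t,\dots,W_{t+m-1}$. If neither path has a hit in $(t,t+m]$, then
$$\Theta_t|\delta_t|\le|\delta_{t+m}|+|\tilde\delta_{t+m}|.$$
In all cases, $\min(\Theta_t,M)|\delta_t|\le M$. The two paths have the same conditional law. Taking $p$-th powers and conditional expectations therefore gives
$$2|\delta_t|^p\le\mathbb E\big[|\delta_{t+m}|^p\,\mathbb I\{\text{no hit in }(t,t+m]\}+M^p\,\mathbb I\{\text{a hit in }(t,t+m]\}\bigm|\mathcal F_{t-1}\big].$$

*Step 2: probability of a hit.* Put $L=m\lceil\log_2N\rceil$. For $t\le N-L$, let $I_t$ indicate that $[t,t+L]$ contains a hit. Iterating the last inequality over $\lceil\log_2N\rceil$ blocks gives
$$\mathbb P(I_t=1\mid\mathcal F_{t-1})\ge M^{-p}y_t,\qquad y_t:=\min(|\delta_t|,1)^p-1/N.$$
This bound is trivially true when $t$ itself is a hit.

*Step 3: number of hits.* Let $H$ be the number of hits in $[1,N]$, and put $c_1=(1-e^{-1})M^{-p}$. The indicator $I_t$ is $\mathcal F_{t+L-1}$-measurable, and $\mathbb E[e^{-I_t}\mid\mathcal F_{t-1}]\le e^{-c_1y_t}$. So, summing over $t\le N-L$ in a fixed residue class modulo $L$,
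$$\mathbb E\Big[\exp\sum_t(c_1y_t-I_t)\Bigm|\mathcal F_0\Big]\le1.$$
Within such a class, $\sum_tI_t\le2H$.

If $D(\delta)\ge x$, then $\sum_{t\le N-L}y_t\ge x-L-1\ge x/2$, so some class has $\sum_ty_t\ge x/(2L)$. By Markov's inequality,
$$\mathbb P\big(D(\delta)\ge x,\ H\le c_1x/(8L)\mid\mathcal F_0\big)\le L\exp(-c_1x/(4L)).$$

*Step 4: the likelihood.* Given $\mathcal F_0$, the variable $(q_\rho/q_r)^{1/2}/\prod_{t\le N}A(\delta_t)$ has mean one. By (A.2), for every $h>0$,
$$\mathbb P\big(H\ge h,\ q_\rho\ge q_r/3\mid\mathcal F_0\big)\le\sqrt3\,e^{-ch}.$$
Take $h=c_1x/(8L)$ and add the last two bounds. ∎

### Proof of Proposition 2.2:

Since $Z_0$ has all moments, w.h.p. $\max_{t\le N}|Z_t|\le N^\varepsilon/2$. By Lemma 1.2, w.h.p. a maximizer then exists, and every maximizer satisfies $q_{\hat r}\ge q_r/3$.

Apply Lemma 2.2 with $x=N^{3\varepsilon}$ and take a union bound over $\mathcal M$. It follows that w.h.p. the error $\delta$ associated with any maximizer satisfies $D(\delta)\le N^{3\varepsilon}$.

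Both $Z_t$ and $Z_t(\hat r)=Z_te^{-\delta_t/2}$ are bounded by $N^\varepsilon$ in modulus. Hence $\xi_t:=g(Z_t(\hat r))-g(Z_t)$ satisfies
$$|\xi_t|\le CN^\varepsilon\min(|\delta_t|,1).$$
By (1.2), $\hat r_t-r_t=\delta_t-\sum_{0<i<t}K_{t-i}\xi_i$. Since $p>1/(1-d)$, we have $\sum_k|K_k|^{\bar p}<\infty$. Since $p<2$, we have $D(x+y)\le2D(x)+2D(y)$. Young's inequality now gives
$$D(\hat r-r)\le2D(\delta)+C|\xi|_p^p\le CN^{(3+p)\varepsilon}\le N^{6\varepsilon}.\qquad∎$$

### Proof of Theorem 2.1:

*Part i).* Choose $p$ with $\kappa<p<2/(1-2d)$, and then $\varepsilon>0$ with $6\varepsilon+p(1/2-d+\varepsilon)<1$. Let $\hat r$ be the estimator of Proposition 2.2 with $\mathcal M=\mathcal N_N$. It is a function of $X_1,\dots,X_N$.

W.h.p., the number of $t\le N$ with $|\hat r_t-r_t|>N^{d-1/2-\varepsilon}$ is at most $N^{6\varepsilon+p(1/2-d+\varepsilon)}=o(N)$. Averaging over $t$, we find a deterministic $t=t(N)\in[N/2,N]$ such that
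$$(\hat r_t-r_t)/\|r_t\|_2\to0\quad\text{in probability}.$$

Fix $n\ge1$ and put $\tilde r_t=\sum_{j\ge n-1}K_{t+j}\,g(Z_{-j})$. By Corollary 1.1, $\tilde r_t$ is $\mathcal X_{1-n}$-measurable. Moreover, $\|\tilde r_t-r_t\|_2=O(N^{d-1})=o(\|r_t\|_2)$. By (1.1),
$$(\tilde r_t,\hat r_t)/\|r_t\|_2\xrightarrow{\ \mathcal D\ }(U,U),\qquad U\sim\mathcal N(0,1).$$
The events $\{\tilde r_t>0\}$ and $\{\hat r_t>0\}$, and their intersection, all have probabilities tending to $1/2$. Hence $\alpha_X(n)=1/4$.

For $\eta>0$, the event $\{|\tilde r_t-\hat r_t|\le\eta\|r_t\|_2\}$ has probability tending to one. Under the product of the marginal laws, its limiting probability is at most $\eta$. Hence $\beta_X(n)=1$.

*Upper bounds in ii) and iii).* Let $p\in\mathcal S$ with $2/(1-2d)<p\le2$. Lemma 2.1, Proposition 2.1, Jensen's inequality and (1.1) give
$$\beta_X(n)\le C\Big(\sum_{t\ge n}t^{p(d-1/2)}\Big)^{\bar p/p}\le Cn^{-\bar p(1/2-d-1/p)}.$$
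If $\kappa>2$, then $2\in\mathcal S$, because $\|G_k\|_p$ increases with $p$. Taking $p=2$ gives the bound $Cn^d$. If $\kappa\le2$, let $p$ approach $\kappa$ within $\mathcal S$.

*Lower bounds in ii) and iii).* By (1.1), there is $c_0>0$ such that, for large $n$,
$$\mathbb P(|r_t-r_t'|\ge c_0n^{d-1/2})\ge3/4\qquad\text{for all }n\le t<2n.$$
So, with probability at least $1/2$, the sequence $v=r-r'$ has the following property:
$$|v_t|\ge c_0n^{d-1/2}\quad\text{for at least half of the }t\in[n,2n).\tag{A.4}$$
By Lemma 2.1, the bound $\beta_X(n)\ge1/(8k)$ follows once we show that $\varphi_n(kv)\ge1/2$ for every deterministic $v$ satisfying (A.4).

Put $u=kv$. Let $\mu^u$ be the law of $\{X_te^{u_t/2}\}_{n\le t<2n}$. Mixing over $r$ and using convexity gives $\varphi_n(u)\ge\|\mu^u-\mu^0\|$. By stationarity, we may relabel this window as $1,\dots,N$, with $N=n$. From now on, $u$ is restricted to the window and $r$ refers to the new origin. It remains to find a test that separates $\mu^u$ from $\mu^0$.

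First take $k=\lceil C_0n^{-d}\rceil$. By (A.4), $|u|_2\ge c_0C_0/\sqrt2$. The statistic $\sum_tu_t\ln X_t^2$ has variance at most $C|u|_2^2$, since $\sum_j|K_j|<\infty$. Its means under the two laws differ by $|u|_2^2$. For $C_0$ large, Chebyshev's inequality gives $\|\mu^u-\mu^0\|\ge1/2$. Hence $\beta_X(n)\ge cn^d$. This completes iii), and also ii) for $\kappa\ge2$.

Now let $2/(1-2d)<\kappa<2$. Take $p\in(\kappa,2)$, $\varepsilon\in(0,1/7)$ and
$$k=\lceil n^{1/2-d-(1-7\varepsilon)/p}\rceil.$$
By (A.4), $D(u)\ge cN^{7\varepsilon}$. By (1.1), $\mathbb ED(r)$ is bounded, so $D(r)\le N^{6\varepsilon}$ w.h.p. Consider the estimator $\hat r$ of Proposition 2.2 with $\mathcal M=\mathcal N_N\cup(\mathcal N_N+u)$. Under $\mu^0$, w.h.p.,
$$D(\hat r)\le4N^{6\varepsilon}.$$

Multiplying the data by $e^{u_t/2}$ and adding $u$ to $\rho$ leaves the residuals $Z_t(\rho)$ and all likelihood ratios unchanged. So, for the rescaled data, $\hat r-u$ is a maximizer for the original data over $\mathcal M-u$. This set also contains $\mathcal N_N$. Hence under $\mu^u$, w.h.p.,
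$$D(\hat r-u)\le4N^{6\varepsilon}.$$

The two displayed events are disjoint for large $N$, since together they would imply $D(u)\le16N^{6\varepsilon}$. Therefore $\|\mu^u-\mu^0\|\to1$, uniformly in $v$, and $\beta_X(n)\ge1/(8k)$ for large $n$. Letting $p\downarrow\kappa$ and $\varepsilon\downarrow0$ gives $\beta_X(n)\ge n^{-\varrho-o(1)}$. ∎

### Proof of Corollary 3.1:

For $\tau\in(0,1)$, let $W_0$ have the law $(1-\tau)\mathcal N(0,\tau^2)+\tau\mathcal N(0,\tau^{-2/\kappa_0})$. Put $\theta=2\|W_0\|_2$ and $Z_0=2W_0/\theta$. Assumption (A) holds. With $U\sim\mathcal N(0,1)$,
$$\mathbb E|W_0|^p=\big((1-\tau)\tau^p+\tau^{1-p/\kappa_0}\big)\,\mathbb E|U|^p.$$
As $\tau\to0$, this tends to zero for $p<\kappa_0$ and to infinity for $p>\kappa_0$. By Proposition 1.1 i) and iii), the filter is stable for small $\tau$, and $\kappa\to\kappa_0$.

The variable $g(Z_0)$ is centered and sub-Gaussian, and $\sum_kK_k^2<\infty$. Hence $\sigma_t$ and $X_t$ have all moments.

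Finally, $1/(1-d)<2/(1-2d)<2$. So $\kappa_0$ may be chosen on either side of the threshold, and Theorem 2.1 applies. ∎
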